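# BARNES'S STEP RULE FOR AFFINE SCALING CAN TAKE EXPONENTIALLY MANY ITERATIONS ON A POLYGON

Claude

*Autonomous unpublished manuscript*

In the practical version of his affine scaling algorithm, Barnes uses the largest radius that keeps the variables nonnegative, less a constant $\alpha$. We show that in exact arithmetic, for every $0<\alpha<1$, this version can be exponentially slow on nondegenerate problems whose feasible set is a polygon. Started close enough to a vertex, and no lower in objective value, it needs between $(4/3)^k$ and $2^k$ iterations to pass $k$ vertices, up to factors that depend on $\alpha$, the local shape of the polygon and the starting point. Both bases are attained. In an example with $n$ variables and integer data of $O(\log n)$ bits each, it needs $2^{\Omega(n)}$ iterations to halve the optimality gap from the analytic center. With any fixed radius less than 1, the algorithm identifies the optimal basis of the same example in polynomially many iterations.

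*Key words:* Linear programming, affine scaling, step length, lower bounds.

## 1. The step rule

We study the problem

$$\text{minimize } c^{\mathrm T}x\quad\text{subject to } Ax=b,\ x\ge0, \tag{1.1}$$

in which $A$ has $n$ columns and $m<n$ independent rows. Following Barnes [2], we assume that (1.1) has an optimal solution and is nondegenerate: every feasible point has at least $m$ positive components, and no vector $c-A^{\mathrm T}\lambda$ has more than $m$ zero components.

At a feasible point $x>0$ put

$$D=\operatorname{diag}(x),\qquad \lambda=(AD^2A^{\mathrm T})^{-1}AD^2c,\qquad s=c-A^{\mathrm T}\lambda,\qquad u=Ds.$$

This $\lambda$ minimizes $\|D(c-A^{\mathrm T}\lambda)\|$, so that $ADu=0$ and $c^{\mathrm T}Du=\|u\|^2$. An iteration with radius $R$ replaces $x$ by

$$x_i^+=x_i(1-tu_i),\qquad t=R/\|u\|, \tag{1.2}$$

and lowers the objective by $R\|u\|$. Our assumptions imply that $u_{\max}=\max_i u_i$ is positive.

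For fixed $R<1$, Barnes proves convergence with asymptotic ratio at most $1-R/\sqrt{n-m}$. For computation he recommends [2, (3.3)]

$$R=\frac{\|u\|}{u_{\max}}-\alpha, \tag{1.3}$$

and he used $\alpha=1/10$. He proposes to stop once $m$ components of $s$ are small and the others positive, expecting this to happen early. We examine these recommendations when $n-m=2$, where the simplex method needs fewer than $n$ pivots.

Fix $0<\alpha<1$. We say that $x_i$ *blocks* the step if $u_i=u_{\max}$. Under (1.3),

$$\frac{1-\alpha}{u_{\max}}\le t<\frac1{u_{\max}},\qquad x_i^+\ge\alpha x_i\frac{u_i}{\|u\|}, \tag{1.4}$$

with equality on the right if $x_i$ blocks. The map $x\mapsto x^+$ is continuous. It is unaffected by positive rescaling of the variables or of the objective.

The difficulty is visible in (1.4). If $u$ has a dominant negative component, the blocking variable is made extremely small. That variable may have to increase at the next vertex, and it cannot do so appreciably until the other nonbasic variable has become comparably small.

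Let $n-m=2$, and let $v^0,\dots,v^{k+2}$ be consecutive vertices with $\delta_j=c^{\mathrm T}v^j-c^{\mathrm T}v^{j+1}>0$. Choose $M\ge1$ such that, for $1\le j\le k+1$ and both signs,

$$\frac1M\le\frac{\delta_j}{\delta_{j-1}}\le M,\qquad \sum_{h:\,v^j_h>0}\left(\frac{v_h^{j\pm1}}{v_h^j}-1\right)^2\le M^2. \tag{1.5}$$

Every such chain of vertices has a finite $M$. In our examples $M$ will be an absolute constant. Define the *coordinates $(a,p)$ of $x$ at $v^j$* by

$$x=v^j+a(v^{j+1}-v^j)+p\frac{\delta_j}{\delta_{j-1}}(v^{j-1}-v^j).$$

They are positive multiples of the two variables that vanish at $v^j$, and

$$c^{\mathrm T}x=c^{\mathrm T}v^j+\delta_j(p-a). \tag{1.6}$$

In Sections 1 and 2 the radius is given by (1.3), and all constants depend only on $\alpha$ and $M$. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ if $f\lesssim g\lesssim f$.

**Theorem 1.1.** *There are constants $0<\varepsilon_0\le\eta$ with the following property. Let $1\le j\le k$, and suppose that an iterate has coordinates $a=\varepsilon\le\varepsilon_0$ and $a\le p\le\eta$ at $v^j$. Put $L=\log(1/\varepsilon)$. Then the objective first falls below $c^{\mathrm T}v^j$ after*

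$$\frac{\log(p/a)}{\log(1/\alpha)}+O(1) \tag{1.7}$$

*steps. After $O(\log L)$ further steps there is an iterate whose coordinates $(\bar a,\bar p)$ at $v^{j+1}$ satisfy*

$$\bar a\le\bar p\le\eta,\qquad \bar p\gtrsim\sqrt{\bar a},\qquad L^{-C}\varepsilon^2\lesssim\bar a\lesssim\varepsilon^{4/3}. \tag{1.8}$$

**Proof.** We choose $\eta$ small, and then $\varepsilon_0$ small in terms of $\eta$. Rescale so that $\delta_j=1$, the variables vanishing at $v^j$ are $a$ and $p$, and the other variables equal 1 at $v^j$. The latter have the form

$$x_h=1+\beta_ha+\gamma_hp,\qquad \|\beta\|\le M,\quad\|\gamma\|\le M^2.$$

One of them, which we call $q$, vanishes at $v^{j+1}$. We have $\bar p=q/\delta_{j+1}$ and $\bar a=\kappa p/\delta_{j+1}$ for some $\kappa>0$. Comparing (1.6) at the two vertices gives

$$q=1-a+(1+\kappa)p.$$

Thus $\kappa\le M^2$. The variable $a$ equals 1 at $v^{j+1}$ and exceeds $1+\delta_{j+1}/\kappa$ at $v^{j+2}$, so (1.5) also gives $\kappa\ge M^{-2}$. Hence $\bar a\asymp p$ and $\bar p\asymp q$.

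Call the variables other than $a,p,q$ *remote*. By (1.5) they are at least $1/(1+M)$ on the edge $[v^j,v^{j+1}]$. Feasibility implies $0\le a\le1+M^2p$. For small $\eta$, therefore, every remote variable is $\asymp1$ on the part of the feasible set where $p\le2\eta$. In particular, no remote variable can block a step whose ray leaves the feasible set within that part.

The functions $c^{\mathrm T}x$ and $s^{\mathrm T}x$, with $s$ held fixed, differ by a constant on the plane $Ax=b$. Therefore

$$s_a+\sum_h\beta_hs_h=-1,\qquad s_p+\sum_h\gamma_hs_h=1, \tag{1.9}$$

where $h$ runs over $q$ and the remote variables. The relations $ADu=0$ and $c^{\mathrm T}Du=\|u\|^2$ give

$$x_hu_h=\beta_hau_a+\gamma_hpu_p,\qquad \|u\|^2=pu_p-au_a,\qquad qu_q=\|u\|^2+\kappa pu_p. \tag{1.10}$$

Comparing $\lambda$ with the simplex multiplier of $v^j$ gives $\|u\|\le\rho$, where $\rho=(a^2+p^2)^{1/2}$.

Suppose that $a,p\le\eta$. Then every $x_h$ lies in $[1/2,2]$, and (1.10) shows that the vector $(s_h)$ has norm $O(\rho^2)$. From (1.9) and (1.10) we obtain

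$$\begin{aligned}u_a&=-a(1+O(\rho^2)),&\quad u_p&=p(1+O(\rho^2)),\\ \|u\|&=\rho(1+O(\rho^2)),& u_q&\asymp\rho^2,\end{aligned} \tag{1.11}$$

with constants independent of $\eta$. In this region $a$ increases, $p$ decreases, and either $p$ or $q$ blocks. We now follow the iterates through three stages.

*Stage 1: $a\le p\le\eta$.* Here $u_q=O(p^2)$, so $p$ blocks. By (1.4) and (1.11),

$$\alpha p/2\le p^+\le\alpha p,\qquad a<a^+\le a(1+2a/p).$$

The ratio $a/p$ grows by a factor of at least $1/\alpha$ per step, so its sum over the stage is at most $1/(1-\alpha)$. Consequently $a\asymp\varepsilon$ throughout, and the first iterate with $p<a$ has $a\asymp p\asymp\varepsilon$. By (1.6), this is the first iterate with objective below $c^{\mathrm T}v^j$. Moreover,

$$\log(p^+/p)=\log\alpha+O(p^2+a^2/p^2),$$

and the errors have a bounded sum. This proves (1.7).

*Stage 2: $p<a\le\eta$.* If $q$ blocks, then $q^+\asymp a$ by (1.4) and (1.11). For small $\eta$ this gives $a^+\ge1-q^+\ge1/2$, which ends the stage. Thus $p$ blocks at every step except perhaps the last. When it does, we have $p\gtrsim a^2$ and

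$$a^+\asymp a^2/p,\qquad p^+\asymp p^2/a. \tag{1.12}$$

At such a step the ratio $y=a/p$ satisfies $1<y\lesssim1/a\le1/\varepsilon$, as well as $y^+\ge y/\alpha$ and $y^+\gtrsim y^3$. Hence the stage has $O(\log L)$ steps.

When $p$ blocks, (1.2) and (1.3) also give the identity

$$\frac{a^+p^+}{ap}=1-\left(1-\alpha\frac{u_p}{\|u\|}\right)\left(1-\alpha\frac{|u_a|}{\|u\|}\right).$$

Since $|u_a|\ge\|u\|/2$, the right side lies in $[\alpha/2,1]$. It follows that

$$L^{-C}\varepsilon^2\lesssim ap\lesssim\varepsilon^2 \tag{1.13}$$

at every iterate of the stage, and also after its last step if $p$ blocks that step.

Consider the last step, which leads from $(a,p)$ to a point with $a^+>\eta$. We claim that

$$L^{-C}\varepsilon^2\lesssim p^+\lesssim\varepsilon^{4/3},\qquad q^+\gtrsim\sqrt{p^+}. \tag{1.14}$$

If $p$ blocks, the bounds on $p^+$ follow from (1.13), because $a^+\asymp1$. Suppose that $q$ blocks. Then $p\lesssim a^2$, and so

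$$(p^+)^3\le p^3\lesssim(ap)^2\lesssim\varepsilon^4.$$

If $u_p\le u_q/2$, then $p^+\ge p/2\gtrsim ap$. Otherwise $p\gtrsim a^2$, and (1.4) gives $p^+\gtrsim p^2/a\gtrsim ap$. In either case (1.13) supplies the lower bound.

The bound on $q^+$ holds whichever variable blocks. If $u_q\le u_p/2$, then $q^+\ge q/2\ge1/4$. Otherwise $a^2\gtrsim p$, and (1.4) gives $q^+\gtrsim a\gtrsim\sqrt{p^+}$. This proves (1.14).

*Stage 3: $a>\eta$ and $\bar p>\eta$.* This stage may be empty. As long as $p\lesssim\varepsilon^{4/3}$, all variables except $p$ are $\asymp1$, so their reduced costs have norm $O(\|u\|)$. Since $\|u\|\le\rho=O(1)$, equations (1.9) give $\|u\|\asymp1$ and $s_p=O(1)$. Then (1.10) gives $-u_a\asymp1$ and $u_q\asymp1$.

Along the ray of the step, therefore, $a$ increases and $p$ changes by a factor $1+O(p)$ before the ray leaves the feasible set. Thus $q$ blocks, and $1\lesssim q^+\le\alpha q$. After $O(1)$ steps we have $\bar p\le\eta$, while $p$ has changed by at most a factor of 2.

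The bounds (1.14) are preserved up to constants. They imply (1.8) when $\varepsilon_0$ is small. ∎

## 2. The number of iterations

Let $T_j$ be the first index $r$ for which $c^{\mathrm T}x^r<c^{\mathrm T}v^j$. Let $\sigma$ be the least absolute value of a nonzero reduced cost at the vertices $v^1,\dots,v^k$.

**Theorem 2.1.** *Let $n-m=2$ and $k\ge2$, and let the chain of vertices satisfy* (1.5). *If $\varepsilon_0$ is a sufficiently small constant, then for every starting point with coordinates $0<a=\varepsilon\le p\le\varepsilon_0$ at $v^1$,*

$$(4/3)^k\log(1/\varepsilon)\lesssim T_k\lesssim2^k\log(1/\varepsilon). \tag{2.1}$$

*At each iterate before $T_k$, some component of $s$ is at most $-\sigma/C$.*

The last statement means that Barnes's stopping test, with any tolerance below $\sigma/C$, is not met before iteration $T_k$.

**Proof.** Apply Theorem 1.1 at $v^1,v^2,\dots$ in turn, and let $L_j$ be the value of $L$ at $v^j$. By (1.8),

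$$\tfrac43L_j-C\le L_{j+1}\le2L_j+C\log L_j.$$

Take $\varepsilon_0$ so small that $L_1\ge6C$. Then $L_j$ increases, so the theorem continues to apply, and

$$L_j-3C\ge(4/3)^{j-1}(L_1-3C).$$

In particular $\sum_j(\log L_j)/L_j=O(1)$. Multiplying the upper bounds on the ratios $L_{j+1}/L_j$, we find

$$(4/3)^jL_1\lesssim L_j\lesssim2^jL_1. \tag{2.2}$$

The three stages at $v^j$ take $O(L_j)$ steps. At $v^k$, Stage 1 begins with $p\gtrsim\sqrt a$, so by (1.7) it takes $\gtrsim L_k$ steps. Thus

$$L_k\lesssim T_k\lesssim L_1+\dots+L_k, \tag{2.3}$$

which proves (2.1).

In all three stages $s_a\le-1/C$, in a scaling in which the reduced cost of $a$ at $v^j$ is $-1$. Undoing the scaling gives the last statement. ∎

Neither base in (2.1) can be improved, and every intermediate base occurs.

**Theorem 2.2.** *Let the problem and the chain be as in Theorem 2.1, and let $4/3\le\theta\le2$. For every $\varepsilon$ below a suitable positive constant there is a starting point with $a=\varepsilon\le p\le\varepsilon_0$ for which $T_k\asymp\theta^k\log(1/\varepsilon)$.*

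**Proof.** Write $\phi=a^2/p$. By (1.11) and (1.12) there is a constant $0<\phi_0<1$ such that, at an iterate of Stage 2 with $\phi\le\phi_0$, the variable $p$ blocks and $a^+\le\eta$. Hence Stage 2 at $v^j$ contains an iterate with $\phi\ge\phi_0$. Let $\tau_j$ be the index of the first one.

Put $g_j=j+\log L_1$ and $V_j=C_1(g_1+\dots+g_{j-1})$, where $C_1$ is a large constant. The constants implied by $O(\cdot)$ in the induction below do not depend on $C_1$. By (2.2), $\log L_j=O(g_j)$, so $\tau_j=T_j+O(g_j)$. Also, $V_{j+1}/L_j$ is as small as we please, uniformly in $j$, when $L_1$ is large.

We construct nested closed intervals $I_1\supset\dots\supset I_k$ of starting values of $p$ such that on $I_j$:

(a) $\tau_j$ takes two values that differ by at least 2;

(b) any two values of $L_j$ differ by at most $V_j$;

(c) $L_j=\theta L_{j-1}+O(V_j)$ if $j\ge2$.

By (1.7) we may take $I_1=[\varepsilon,\varepsilon_0]$.

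Suppose that $I_j$ is given, with $j<k$. Let $r$ be the least value of $\tau_j$ on $I_j$, and let $a,p,\phi$ now refer to the coordinates of $x^r$ at $v^j$. They depend continuously on the starting point. Whenever $a\ge p$, the iterate $x^r$ is either the last of Stage 1 or belongs to Stage 2, because $r\le\tau_j$. In both cases

$$2L_j-O(1)\le-\log(ap)\le2L_j+O(g_j). \tag{2.4}$$

Begin at a point of $I_j$ with $\tau_j=r$, where $\phi\ge\phi_0$. Move toward a point with $\tau_j\ge r+2$, and stop on reaching it or as soon as $a=p$. At the stopping point $\phi^3\lesssim ap$. This is immediate if $a=p$. Otherwise it follows from (1.12), which gives $\phi^+\asymp\phi^3/(ap)$, together with $\phi^+<\phi_0$.

Fix one value $L^*$ of $L_j$ on $I_j$. By (2.4) and (b), along this path $\log\phi$ takes every value in

$$[-\tfrac23L^*+V_{j+1},\ \log\phi_0].$$

Choose a subinterval $J$ of length $V_{j+1}$ whose points are within $O(V_{j+1})$ of $(\theta-2)L^*$. Restrict the starting point to a closed part of the path that $\log\phi$ maps onto $J$.

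For these starting points $\log(\phi^3/(ap))\ge C_1-O(1)$. The step from $x^r$ is blocked by $p$ and gives $a^+\asymp\phi$ and $p^+\asymp ap/\phi$. Since $\phi^+$ is large, the following step has $u_p\le u_q/2$ and is blocked by $q$. Stage 3, if it occurs, changes $p$ and $q$ by bounded factors. Thus Stage 1 at $v^{j+1}$ begins at index $r+O(1)$, with

$$\bar a\asymp ap/\phi,\qquad\bar p\asymp\phi.$$

Put $Y=\log(\phi^2/(ap))$, a continuous function of the starting point. From (2.4) and (1.7),

$$\begin{aligned}Y&=2\log\phi+2L_j+O(g_j),\\ \tau_{j+1}&=r+Y/\log(1/\alpha)+O(g_j),\\ L_{j+1}&=Y/2+L_j+O(g_j)=\log\phi+2L_j+O(g_j).\end{aligned}$$

By the first line, the range of $Y$ has length at least $2V_{j+1}-2V_j-O(g_j)\ge C_1g_j$. Let $I_{j+1}$ be a closed subinterval on which this length is exactly $C_1g_j$. For large $C_1$, the second line gives (a), and the two expressions in the third give (b) and (c).

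Since $\sum_jV_j\theta^{-j}\lesssim\log L_1$, a starting point in $I_k$ has $L_j\asymp\theta^jL_1$ for all $j\le k$. Now apply (2.3). ∎

## 3. Two examples

Both examples are inscribed in a parabola. Given $\xi_0>\xi_1>\dots>\xi_l$, we minimize $\xi$ over the polygon in the $(\xi,\omega)$-plane with vertices $v^j=(\xi_j,\xi_j^2)$. The variables of (1.1) are the slacks of its sides,

$$f_h=\pm\bigl(\omega-(\xi_h+\xi_{h+1})\xi+\xi_h\xi_{h+1}\bigr),\qquad h=0,\dots,l.$$

Here indices are taken modulo $l+1$, and the minus sign is used only for $h=l$.

The problem is nondegenerate. At most two slacks vanish at a feasible point. Also, a vector $c-A^{\mathrm T}\lambda$ with $n-1$ zeros would make $\xi$ an affine function of a single slack, which is impossible because every slack involves $\omega$.

On the parabola, $f_h=\pm(\xi-\xi_h)(\xi-\xi_{h+1})$. For a side not containing $v^j$, therefore,

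$$\frac{f_h(v^{j\pm1})}{f_h(v^j)}=(1+y_h)(1+y_{h+1}),\qquad y_h=\frac{\xi_{j\pm1}-\xi_j}{\xi_j-\xi_h}.$$

The ratio $\delta_j/\delta_{j-1}$ and its reciprocal occur among the numbers $|y_h|$. Hence (1.5) holds with an absolute constant $M$ provided that

$$\sum_{h\ne j}y_h^2=O(1) \tag{3.1}$$

for both signs and $1\le j\le k+1$, with an absolute implied constant.

The choice $\xi_j=-j$, $l=n-1$ and $x_i=f_{i-1}$ gives the problem

$$\begin{aligned}&\text{minimize}&&x_2-x_1\\&\text{subject to}&&x_{i-1}-2x_i+x_{i+1}=2,\qquad i=2,\dots,n-2,\\&&&x_1+x_{n-1}+2x_n=(n-1)(n-2),\\&&&x\ge0.\end{aligned} \tag{3.2}$$

**Theorem 3.1.** *For each $0<\alpha<1$ there are positive constants $\varepsilon_0$ and $C$ such that the following holds for all $n\ge5$ and $0<\varepsilon\le\varepsilon_0$. Apply rule* (1.3) *to* (3.2), *starting from*

$$x_i^0=(i-1)(i-2)+2\varepsilon\quad(i<n),\qquad x_n^0=n-2-2\varepsilon.$$

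*Then for at least $C^{-1}(4/3)^n\log(1/\varepsilon)$ iterations the optimality gap is at least 4 and some component of $s$ is at most $-1/C$.*

**Proof.** Here $|y_h|=1/|h-j|$, so (3.1) holds with $k=n-3$. The objective equals $2\xi+2$, so the gap at $v^k$ is 4. It also equals $x_{j+1}-x_j-2(j-1)$, so $\sigma=1$. The starting point has coordinates $a=p=\varepsilon$ at $v^1$, and Theorem 2.1 applies. ∎

The second example starts at the center of the problem. Its starting point is the vector $e=(1,\dots,1)^{\mathrm T}$ used in [2]. This vector is feasible, so no artificial variable is needed.

**Theorem 3.2.** *Fix $0<\alpha<1$. For all large $n$ there is a nondegenerate problem* (1.1), *with $m=n-2$ and integer data of absolute value $n^{O(1)}$, whose feasible set is bounded and has analytic center $e$. Started at $e$, rule* (1.3) *needs $2^{\Omega(n)}$ iterations to halve the optimality gap. The implied constants depend only on $\alpha$.*

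**Proof.** For a large integer $w$ put $l=w^2+1$, $k=w^2-2$, and

$$\xi_j=\frac1{w+j}\quad(0\le j\le w^2),\qquad\xi_l=-\frac2w.$$

For $1\le j\le k+1$ we have $|\xi_{j\pm1}-\xi_j|\le2/(w+j)^2$. Hence $|y_l|\le1/w$, and for $h\le w^2$, $h\neq j$,

$$|y_h|\le\frac{2(w+h)}{(w+j)|h-j|}\le\frac2{|h-j|}+\frac2w.$$

This proves (3.1). Let $M$ be the resulting absolute constant. Fix a positive rational $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is given by Theorem 2.1 for $\alpha$ and $M+1$. Let $z^0$ have coordinates $a=p=\varepsilon$ at $v^1$, and define

$$x_h=f_h/f_h(z^0)\quad(0\le h\le l),\qquad F=\sum_{h=0}^lx_h.$$

The following estimates have absolute constants. We have $f_0(z^0)\asymp f_1(z^0)\asymp\varepsilon w^{-4}$. For $h\ge2$ we have $f_h(z^0)\asymp f_h(v^1)$, and by (3.1),

$$\sum_{h=2}^l\frac1{f_h(v^1)}\le\sum_{h\ne1}\frac1{(\xi_1-\xi_h)^2}=O(w^4).$$

Thus $\sum_h1/f_h(z^0)=O(w^4/\varepsilon)$. Each $f_h$ is $O(w^{-2})$ on the polygon and changes by $O(w^{-3})$ along an edge of the chain $v^0,\dots,v^{k+2}$. Consequently $F=O(w^2/\varepsilon)$ on the polygon, and its change $\Delta F$ along such an edge is $O(w/\varepsilon)$.

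Now add $N\ge C_2w^2/\varepsilon^2$ variables, each equal to

$$1-\frac{F-(l+1)}N,$$

where $C_2$ is a large absolute constant. They are at least $1/2$ on the polygon, so the polygon is unchanged. They contribute at most $4(\Delta F)^2/N\le1$ to the sums in (1.5), which therefore holds with $M+1$.

The coefficient of $\omega$ in $F$ is at least $1/f_0(z^0)-1/f_l(z^0)$. This exceeds 1 for large $w$, since $f_l(z^0)\asymp w^{-3}$. Thus the new variables involve $\omega$, and the problem remains nondegenerate.

All $n=l+1+N$ variables equal 1 at $z^0$, and their sum is identically $n$. Hence $e$ maximizes $\sum_i\log x_i$ and is the analytic center. Given a large $n$, we may take $w$ to be the integer part of a small constant multiple of $\varepsilon\sqrt n$, and set $N=n-l-1$.

For the equations $Ax=b$, express $x_2,\dots,x_l$ in terms of $x_0$ and $x_1$, equate the new variables to one another, and require $e^{\mathrm T}x=n$. Express $\xi$ in terms of $x_0$ and $x_1$ as well, and drop the constant term. Clearing denominators in each of these separately gives integers of size $n^{O(1)}$.

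The initial gap in $\xi$ is less than $3/w$. Before iteration $T_k$ we have $\xi\ge\xi_k>0$, so the gap exceeds $2/w$. By Theorem 2.1, $T_k\gtrsim(4/3)^{w^2}=2^{\Omega(n)}$. ∎

## 4. The method with a fixed radius

The step rule is responsible for the behavior above. To show this we make Barnes's convergence proof quantitative, in any dimension. The number $1/K$ below plays the part of his nondegeneracy margins $\varepsilon_1$ and $\varepsilon_2$. We make no attempt to reduce the exponent.

**Theorem 4.1.** *Let $K\ge n$ be such that*

(i) *every feasible point has at least $m$ components greater than $1/K$ and none greater than $K$;*

(ii) *no vector $c-A^{\mathrm T}\lambda$ has more than $m$ components less than $1/K$ in absolute value;*

(iii) *the reduced costs of feasible bases are at most $K$ in absolute value, and $x^0\ge e/K$.*

*Fix $0<R<1$. Within $O(K^{20})$ steps of* (1.2) *there is an iterate at which $|s_i|\le K^{-5}$ for $i$ in the optimal basis and $s_i\ge1/K$ for all other $i$. The implied constant depends only on $R$.*

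**Proof.** Call an iterate *slow* if $\|u\|\le K^{-6}$. The initial gap is at most $K^3$, so at most $K^9/R$ iterates are not slow.

At a slow iterate let $B=\{i:x_i>1/K\}$. For $i\in B$ we have $|s_i|\le K^{-5}$. By (i) and (ii), $B$ has exactly $m$ elements, and for $i\notin B$ we have $|s_i|\ge1/K$ and $x_i\le K^{-5}$.

The set $B$ is a feasible basis. Otherwise we could move along a null vector of $A$ supported on $B$, or toward the basic solution, until a component in $B$ fell to $1/K$. This would contradict (i).

On an edge leaving the vertex of $B$, the entering variable rises above $1/K$ while the others change by at most $K$. Hence the entries of the simplex tableau are at most $K^2$ in absolute value. The reduced costs $\bar c_i$ of $B$ therefore satisfy

$$|s_i-\bar c_i|\le mK^2K^{-5}\le\frac1{2K}\le\frac{|\bar c_i|}2,\qquad i\notin B.$$

It suffices to reach a slow iterate for which $B$ is optimal.

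A step at most doubles each component, so consecutive slow iterates have the same $B$. Consider a maximal run of slow iterates whose basis is not optimal. Let $\mu$ be the least component of its first iterate, and choose $i$ with $\bar c_i<0$. Then $x_i$ increases during the run, so $\|u\|\ge\mu/(2K)$.

The quantity $f=\sum_{h\notin B}\bar c_hx_h$ satisfies $|f|\le2K\|u\|\le1$. Each step lowers it by

$$R\|u\|\ge\frac R{2K}\max(|f|,\mu).$$

Thus the run has $O(K\log(1/\mu))$ steps.

It remains to bound $\mu$. By (1.2),

$$\frac1{x_h^+}=\frac1{x_h}+\frac{ts_h}{1-tu_h}.$$

For $h=i$ the last term is at most $-t/(4K)$, so the sum of $t$ over the run is at most $4K/\mu$. For every $h$ the last term is at most $2Kt/(1-R)$. The whole run therefore divides the least component by at most $1+8K^2/(1-R)$. Any other step divides it by at most $1/(1-R)$.

There are $O(K^9)$ runs and other steps. Hence $\log(1/\mu)=O(K^9\log K)$ for every run before the desired iterate, and the total number of steps is $O(K^{19}\log K)$. ∎

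For fixed $\varepsilon$, both examples satisfy the hypotheses with $K=n^{O(1)}$. The positive components of their vertices lie between $n^{-O(1)}$ and $n^{O(1)}$, and so do the components of $x^0$. Any three variables have a sum of at least $n^{-O(1)}$ at each vertex, and hence on the polygon, which gives (i). A reduced cost is the change in the objective along an edge divided by the final value of the entering variable, which gives (iii).

For (ii), each variable is an affine function of $(\xi,\omega)$ with coefficients of size $n^{O(1)}$, and its coefficient of $\omega$ is at least $n^{-O(1)}$ in absolute value. Suppose that $n-1$ reduced costs are less than $1/K$ in absolute value. Comparing coefficients of $\omega$ in the objective bounds the remaining one by $n^{O(1)}/K$. Comparing coefficients of $\xi$ then gives a contradiction if $K$ is a large enough power of $n$.

Thus every fixed radius less than 1 identifies the optimal basis of these problems in polynomially many iterations, whereas rule (1.3) needs exponentially many.

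## 5. Acknowledgments

The affine scaling method originated with Dikin [4] and was found again by Barnes [2] and by Vanderbei, Meketon and Freedman [11]. The way a basis is attached to a slow iterate in Section 4 is taken from Barnes's proof. The rule in [11] moves a fixed fraction of the way to the boundary, and our lower bounds do not apply to it. It converges without nondegeneracy for fractions up to $2/3$ [9]. For larger fractions the dual estimates can fail to converge on a degenerate problem [5], and for the fraction $0.999$ the limit can be nonoptimal [6].

The closest earlier work is that of Megiddo and Shub [7], from whom we take the idea of following the iterates from vertex to vertex. They obtain trajectories that visit neighborhoods of all vertices of a Klee–Minty cube, with the starting point pushed toward the boundary and the dimension growing. The exponential bound of Allamigeon, Benchimol, Gaubert and Joswig [1] concerns path-following methods, and uses growing dimension and very large coefficients. Powell [8] showed that Karmarkar's algorithm can need a number of iterations proportional to the number of constraints. Vanderbei [10] showed that affine scaling can converge to a nonoptimal boundary point of a semi-infinite program. The use of redundant constraints to position the analytic center follows Deza, Nematollahi and Terlaky [3].

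We know of no earlier exponential bound for affine scaling on nondegenerate problems with $n-m$ fixed and with data and starting point of logarithmic length. All our statements concern exact arithmetic. By (2.2), some variables become doubly exponentially small in the number of vertices passed.
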